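\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}

\title{Family-wise error control on the Lasso path\\ when the variance is re-estimated at every step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simulation-calibration procedure of Pluntz et al.\ follows the Lasso path for as long as the entering variable is significant against the residuals of the current model. We prove that it controls the family-wise error rate (FWER) in finite samples, sign errors included, when each active covariate is orthogonal to all other covariates. The inactive covariates may be arbitrarily correlated and may outnumber the observations. Nothing is assumed about the number or size of the effects.

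The same theorem gives strong FWER control, with unchanged critical values, for the classical step-down tests that pool all unrejected sums of squares. These include Whittle's iteration of Fisher's periodogram test, the iterated Cochran test, and forward selection in unreplicated factorial experiments. The proof rests on a conditional correlation inequality, which also yields a procedure controlling the false discovery rate.

Orthogonality between active and inactive covariates alone, the condition under which FWER control was announced, is not sufficient. Under it the FWER can tend to one, although it is at most $\alpha+o(1)$ when the number $s$ of active covariates satisfies $s\log p=o(n)$.
\end{abstract}

\section{Introduction}

A regression with many candidate covariates is often analysed by ordering them along the Lasso path (Tibshirani, 1996) and cutting the list at the first one that is not significant. The user of this list wants some assurance that it contains no inactive covariate. The probability that it does contain one is the family-wise error rate (FWER).

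Lockhart et al.\ (2014) test an entering variable under the hypothesis that every active variable has already entered. Fithian et al.\ (2015) obtain exact tests of this hypothesis by conditioning on the selection, and G'Sell et al.\ (2016) give stopping rules for such sequences of tests. These results limit the risk of continuing past the last active variable. They do not cover an inactive variable that enters ahead of an active one, which is common when some effects are weak.

Pluntz et al.\ (2024) take up this case. Their simulation-calibration test conditions on the fit and the residual norm of the current model $A$, so the noise variance need not be known. They prove that one such test, at a set $A$ fixed in advance, controls the risk of a false positive when active and inactive covariates are orthogonal. They conclude that iterating the test controls the FWER. This last step does not follow. With $s$ active variables, the first inactive one can arrive at any of $s+1$ steps, and it is judged against a variance estimate from which the data have chosen what to remove.

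In orthogonal designs the question is much older. The procedure then compares the largest remaining square with the sum of all remaining squares, deletes it if it is significant, and starts again as though it had never been observed. Whittle (1952) iterated the periodogram test of Fisher (1929) in this way, and the variance test of Cochran (1941) is routinely iterated likewise. For unreplicated factorial experiments, iterated tests go back to Daniel (1959) and Zahn (1975). The version based on pooled squares is studied by Venter and Steel (1998) and Langsrud and N{\ae}s (1998).

The critical values of these tests are computed as if every effect were zero or infinite. Voss and Wang (2006b) record as open whether iterated tests control the FWER for all values of the effects, and we know of no later proof. The procedures known to do so either build their denominator from prespecified numbers of the smallest squares (Voss, 1988; Voss and Wang, 2006a), or step up from an assumed minimum number of inactive effects (Wu and Wang, 2007).

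The obstacle is a lack of monotonicity. At level $0.05$, Fisher's test rejects when the largest ordinate exceeds a fraction $0.975$ of the total of two ordinates, or $0.871$ of the total of three. Two inactive ordinates equal to $9$ and $1$ are thus not significant on their own. The first becomes significant if an active ordinate happens to equal $0.1$. The usual arguments for step-down tests (Marcus et al., 1976; Romano and Wolf, 2005; Goeman and Solari, 2010) require that this never happen.

We prove that every pooled step-down test of this kind nevertheless controls the FWER. As in the theorem of Shaffer (1980) for independent statistics, the guarantee includes sign errors. We replace the many steps at which an error could occur by one random step, at which the active statistics still in the pool are truncated from above. Pluntz et al.\ use monotone likelihood ratios to show that omitted signal inflates the variance estimate, and we borrow this idea. The work is to preserve it under truncation. The monotonicity theorem of Efron (1965) would do so for log-concave densities, but the $\chi^2_1$ density is not log-concave. We use instead the reversed hazard rate order, whose stability under convolution is classical (Shaked and Shanthikumar, 2007).

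Section \ref{problem} defines the procedure and a general model of pooled tests. Section \ref{ineq} proves the conditional inequality, and section \ref{main} proves the main theorem. Section \ref{appl} applies it to the classical tests and treats the false discovery rate. Section \ref{corr} shows what happens when the active covariates are correlated.

\section{Problem statement and notations}\label{problem}

\subsection{The variable selection procedure}

We observe
$$y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),$$
where $\beta\in\mathbb R^p$ and $\sigma>0$ are unknown and the columns $X_j$ have norm one. An intercept is removed beforehand by projection, and $n$ is the dimension that remains. Let $S=\{j:\beta_j\ne0\}$, let $s=|S|$, and let $C$ be the complement of $S$. The level $\alpha\in(0,1)$ is arbitrary.

For a set $A$ of covariates, $P_A$ is the projection on their span. Let $r_A(\lambda,y)$ be the residual at a minimizer of $\frac12\|y-X_Ab\|^2+\lambda\|b\|_1$. By the optimality conditions, the first variable outside $A$ enters the Lasso path at
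$$\lambda_A(y)=\sup\Big\{\lambda>0:\max_{j\notin A}|X_j^Tr_A(\lambda,y)|>\lambda\Big\},$$
with $\sup\emptyset=0$. A calibrated response is $\tilde y=P_Ay+\tilde r$, where $\tilde r$ is uniform on the sphere of radius $\|y-P_Ay\|$ in the orthogonal complement of $X_A$. The conditional p-value of Pluntz et al.\ is
$$p_A(y)=\PP\big(\lambda_A(\tilde y)\ge\lambda_A(y)\mid y\big).$$

\begin{algorithm}[Simulation-calibration with thresholding]\label{alg1}
Start from $A=\emptyset$. While $p_A(y)\le\alpha$, add to $A$ the variable entering at $\lambda_A(y)$, and report the sign with which it enters.
\end{algorithm}

An \emph{error} is the selection of an inactive variable, or of an active variable with the wrong sign. We use two conditions:
$$\text{(O1)}\quad X_S^TX_C=0,\qquad\qquad\text{(O2)}\quad X_S^TX_S=I_s.$$
The first is that of Pluntz et al. Neither restricts $X_C^TX_C$ or the size of $C$.

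\subsection{Pooled step-down tests}

The following model describes a procedure up to its first error. During that time all inactive variables remain in the pool, so they can be treated as one block.

\begin{definition}[Pooled model]\label{model}
Let $d\ge1$ and $m\ge0$ be integers. The following are mutually independent.
\begin{itemize}
\item A sum of squares $Q\sim\sigma^2\chi^2_m$.
\item A variable $V\in[0,1]$. The largest inactive statistic is $M=QV$. If $m\le1$, we assume either that $V=0$, or that $m=d=1$ and $V=1$.
\item For each $j\in S$, a statistic $U_j$ with a mark, ``right'' or ``wrong''. With respect to the law $\sigma^2\chi^2_d$, the density $\ell_j$ of $U_j$ is nondecreasing. The part $\ell_j^-$ of this density that carries the wrong mark satisfies $\ell_j^-\le\ell_j(0)$.
\end{itemize}
\end{definition}

Write $\PP_0$ for the law in which every $\ell_j$ equals $1$. For $B\subset S$, define
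$$T_B=Q+\sum_{j\in B}U_j,\qquad M_B=\max\Big(M,\max_{j\in B}U_j\Big),\qquad R_B=T_B/M_B,$$
with $R_B=\infty$ if $M_B=0$. The critical value and the threshold are
$$t_B=\sup\{t:\PP_0(R_B<t)\le\alpha\},\qquad \tau_B=T_B/t_B.$$
We have $t_B\ge1$, and $t_B<\infty$ if $B\neq\emptyset$. Under $\PP_0$ the total $T_B$ is independent of the shares of its terms. Hence
\begin{equation}\label{level}
\PP_0(M_B>\tau_B\mid T_B)=\PP_0(R_B<t_B)\le\alpha .
\end{equation}

\begin{algorithm}[Pooled step-down test, up to its first error]\label{alg2}
Start from $B=S$. If $M_B\le\tau_B$, stop. Otherwise select the statistic attaining $M_B$. If it is $M$, or a $U_j$ with the wrong mark, an error has occurred. If it is a $U_j$ with the right mark, remove $j$ from $B$ and repeat.
\end{algorithm}

\begin{lemma}\label{reduction}
Under (O1) and (O2), algorithm \ref{alg1} agrees almost surely, up to its first error, with algorithm \ref{alg2} in a pooled model with $d=1$ and $m=n-s$.
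\end{lemma}

\begin{proof}
Take $Q=\|y-P_Sy\|^2$, $M=\max_{j\in C}(X_j^Ty)^2$ and $U_j=(X_j^Ty)^2$. Mark $U_j$ right if $X_j^Ty$ has the sign of $\beta_j$. The ratio $V=M/Q$ depends only on the direction of $y-P_Sy$, which gives the required independence. If $C$ is empty we take $V=0$. Otherwise $m\ge1$, and $V=1$ when $m=1$. With $\delta_j=|\beta_j|/\sigma^2$,
$$\ell_j(u)=\ell_j(0)\cosh(\delta_j\sqrt u),\qquad \ell_j^-(u)=\tfrac12\ell_j(0)e^{-\delta_j\sqrt u}.$$

Let $A\subset S$ and $B=S\setminus A$. Every column outside $A$ is orthogonal to $X_A$, so $\lambda_A(y)^2=M_B$ and $\|y-P_Ay\|^2=T_B$. Therefore $p_A(y)=G(R_B)$, where $G$ is the distribution function of $R_B$ under $\PP_0$. If $n-|A|\ge2$ and some column remains, $G$ is continuous. Then $p_A\le\alpha$ is almost surely equivalent to $R_B<t_B$. In the other cases $R_B$ is constant and both algorithms stop.
\end{proof}

\section{Conditional correlation inequality}\label{ineq}

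For $c\in[0,1)$, let $\xi(c)$ have density proportional to $u^{d/2-1}$ on $[c,1]$, and let $\xi(1)=1$. For $a\in[0,1]^b$, let $Z_a$ be a sum of independent variables distributed as $\xi(a_1),\dots,\xi(a_b)$.

\begin{lemma}\label{order}
Let $\psi:[0,\infty)\to\mathbb R$ be a measurable function whose positive part is nonincreasing. If $\EE\psi(Z_0)\le0$, then $\EE\psi(Z_a)\le0$ for every $a\in[0,1]^b$.
\end{lemma}

\begin{proof}
We may assume $b\ge1$. Let $\Phi_a$ be the distribution function of $Z_a$. For $c<1$, the density of $\sqrt{\xi(c)}$ is proportional to $z^{d-1}$ on an interval, so it is log-concave. The set $\{(z,x):\sum z_j^2\le x\}$ is convex. Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973), so $\Phi_a$ is log-concave. Coordinates with $a_j=1$ only translate it.

We claim that $\Phi_a/\Phi_0$ is nondecreasing on $(0,\infty)$. Raise the coordinates one at a time, and suppose that $a''$ is obtained from $a'$ by raising one coordinate from $0$ to $c$. Let $\Psi$ be the distribution function of the sum of the other terms. By log-concavity,
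$$\Psi(x-u')\Psi(x'-u)\le\Psi(x-u)\Psi(x'-u')\qquad(x\le x',\ u\le u').$$
Put $K(x)=\EE[\Psi(x-\xi(0))\one\{\xi(0)<c\}]$. Integrate $u$ against the law of $\xi(0)$ restricted to $[0,c)$, and $u'$ against the law of $\xi(c)$. This gives
$$\Phi_{a''}(x)K(x')\le K(x)\Phi_{a''}(x').$$
Since $\Phi_{a'}=K+\PP(\xi(0)\ge c)\Phi_{a''}$, the ratio $\Phi_{a''}/\Phi_{a'}$ is nondecreasing, with the convention $0/0=0$. Multiplying these ratios proves the claim.

The ratio $\Phi_a/\Phi_0$ is also right-continuous and equals $1$ on $[b,\infty)$. It is therefore the distribution function of a variable $\zeta\ge0$. Taking $\zeta$ independent of $Z_0$, we obtain
$$Z_a\ \overset{\text{law}}{=}\ \max(Z_0,\zeta).$$
Condition on $\zeta$. If $\psi(\zeta)\le0$, then $\psi\le0$ on $[\zeta,\infty)$. If $\psi(\zeta)>0$, then $\psi(\max(z,\zeta))\le\psi(z)$ for all $z$. In both cases the conditional expectation is nonpositive.
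\end{proof}

\begin{lemma}\label{key}
Fix a nonempty $B\subset S$ and $t,\tau>0$. Write $\PP_t$ for $\PP_0(\,\cdot\mid T_B=t)$. For $j\in B$, let $g_j\ge0$ be nondecreasing on $[0,\tau]$, and put $g=\prod_{j\in B}g_j(U_j)$.
\begin{itemize}
\item[(a)] If $m\ge2$ and every $g_j$ vanishes on $(\tau,\infty)$, then
$$\EE_t[g\one\{M>\tau\}]\le\PP_t\Big(M>\tau\ \Big|\ \max_{j\in B}U_j\le\tau\Big)\,\EE_t[g].$$
\item[(b)] For any $m$, if $g_j\le g_j(0)$ on $(\tau,\infty)$ for every $j$, then
$$\EE_t[g\one\{M_B>\tau\}]\le\PP_t(M_B>\tau)\,\EE_t[g].$$
\end{itemize}
\end{lemma}

\begin{proof}
By scaling, take $\tau=1$. When $m\geq1$, the density of $(U_j)_{j\in B}$ under $\PP_t$ is proportional to
$$\Big(t-\sum u_j\Big)^{m/2-1}\prod u_j^{d/2-1}\qquad\text{on }\Big\{\sum u_j<t\Big\}.$$
For $\gamma\in[0,1]$, define $D(q)=q^{m/2-1}\{\PP(qV>1)-\gamma\}$ for $q>0$, and $D(q)=0$ otherwise. If $g_j=\one_{[a_j,1]}$ with $a_j<1$ for all $j$, then
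\begin{equation}\label{conv}
\EE_t[g\,(\one\{M>1\}-\gamma)]\quad\text{is a positive multiple of}\quad\EE D(t-Z_a).
\end{equation}

\emph{(a)} Each $g_j$ is almost everywhere a nonnegative mixture of such indicators, so it suffices to treat them. Let $\gamma$ be the conditional probability in the statement. Then $\EE D(t-Z_0)=0$. Since $m\ge2$, the positive part of $D$ is nondecreasing. Lemma \ref{order} gives the result.

\emph{(b)} Let $\gamma=\PP_t(M_B>1)$ and $H=\one\{M_B>1\}-\gamma$. We must show that $\EE_t[gH]\le0$. We have $H\ge0$ whenever some $U_j$ exceeds $1$. Raising each $g_j$ to $g_j(0)$ on $(1,\infty)$ can therefore only increase $\EE_t[gH]$. After this change,
$$g_j=g_j(0)+(g_j-g_j(0))\one_{[0,1]}.$$
Expand the product. In a given term, let $J$ be the set of indices that contribute the constant. Merge them into the inactive block, replacing $(Q,M,m,B)$ by $(T_J,M_J,m+d|J|,B\setminus J)$. This preserves the assumptions of definition \ref{model} under $\PP_0$, and changes neither the total nor $H$. We may thus assume that every $g_j$ vanishes on $(1,\infty)$.

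If $B$ is now empty, $\EE_t[H]=0$. If $V=0$, then $gH\le0$. If $m\ge2$, part (a) applies, because
$$\PP_t\Big(M>1\ \Big|\ \max_{j\in B}U_j\le1\Big)=1-\frac{1-\gamma}{\PP_t(\max_{j\in B}U_j\le1)}\le\gamma.$$

There remains the case $m=d=1$, $V=1$, $b=|B|\ge1$, in which we again reduce to indicators. On $(0,\infty)$ put $f(q)=q^{-1/2}$, $f_1=f\one_{(0,1]}$ and $\tilde f=\max(f,1)$, and extend these functions by zero. Then
$$D=(1-\gamma)f-f_1\ \le\ \tilde D:=(1-\gamma)\tilde f-f_1,$$
and the positive part of $\tilde D$ is nondecreasing. Direct integration gives
$$(\tilde f*f_1)(x)=\begin{cases}\pi,&0<x\le1,\\ \pi-4\arctan\sqrt{x-1}+2\sqrt{x-1},&1\le x\le2,\\ 2,&x\ge2.\end{cases}$$
Thus $\tilde f*f_1\le\pi=f*f$ on $(0,\infty)$, and
$$2^b\,\EE\tilde D(t-Z_0)=(\tilde D*f_1^{*b})(t)\le(1-\gamma)f^{*(b+1)}(t)-f_1^{*(b+1)}(t)=0.$$
The last equality is the definition of $\gamma$. By lemma \ref{order}, $\EE D(t-Z_a)\le\EE\tilde D(t-Z_a)\le0$. We conclude with \eqref{conv}.
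\end{proof}

\section{Properties of the procedure}\label{main}

\subsection{Thresholds along a sequence of rejections}

Removing a small statistic from the pool can raise the threshold. Removing a significant one cannot.

\begin{lemma}\label{decrease}
For $j\in B$, we have $t_B\le t_{B\setminus\{j\}}+1$. Consequently, $U_j>\tau_B$ implies $\tau_{B\setminus\{j\}}\le\tau_B$.
\end{lemma}

\begin{proof}
Write $B'=B\setminus\{j\}$. Then $R_B=(T_{B'}+U_j)/\max(M_{B'},U_j)\le R_{B'}+1$, and this inequality passes to the quantiles. If $U_j>\tau_B$, then
$$T_{B'}=T_B-U_j<(t_B-1)\tau_B\le t_{B'}\tau_B.\qedhere$$
\end{proof}

\subsection{Main theorem: control of the family-wise error}

\begin{theorem}\label{fwer}
In every pooled model, algorithm \ref{alg2} makes an error with probability at most $\alpha$. In particular, under (O1) and (O2), for all $n$, $p$, $\beta$ and $\sigma$,
$$\PP(\text{algorithm \ref{alg1} selects an inactive variable or reports a wrong sign})\le\alpha.$$
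\end{theorem}

\begin{proof}
Ties have probability zero and are ignored.

\emph{Reduction to one step.} Consider an auxiliary procedure that knows $S$ and the marks. It starts from $B=S$. While some $U_j$, $j\in B$, has the right mark and exceeds $\tau_B$, it removes the largest such statistic. Let $B^*$ be its final set. By lemma \ref{decrease}, its successive thresholds are nonincreasing.

Algorithm \ref{alg2} makes the same removals until its first error. The statistic that causes this error exceeds the current threshold, and the auxiliary procedure never removes it. Hence
\begin{equation}\label{onestep}
\{\text{error}\}\subset\{M_{B^*}>\tau_{B^*}\}.
\end{equation}

\emph{The event $B^*=B$.} Fix $B\subset S$. Remove the elements of $S\setminus B$ from $S$ in decreasing order of their statistics. Let $E_B$ be the event that each of them has the right mark and exceeds the threshold in force just before its removal. Let $F_B$ be the event that no $U_j$, $j\in B$, has the right mark and exceeds $\tau_B$. Then
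$$\{B^*=B\}=E_B\cap F_B.$$
The inclusion from left to right follows from the definition of $B^*$. Conversely, on $E_B$ all thresholds met along the way are at least $\tau_B$, by lemma \ref{decrease}. On $E_B\cap F_B$, no element of $B$ is therefore ever eligible for removal. The auxiliary procedure removes exactly $S\setminus B$ and stops.

The event $E_B$ depends only on $T_B$ and on the statistics and marks indexed by $S\setminus B$. The latter are independent of everything else. Integrating them out turns the indicator of $E_B$ into a function $e_B(T_B)\ge0$. Integrating out the marks in $B$ as well, we find that for every bounded function $H$ of $(Q,V,(U_j)_{j\in B})$,
\begin{equation}\label{factor}
\EE[H\one\{B^*=B\}]=\EE_0\Big[H\,e_B(T_B)\prod_{j\in B}g_j(U_j)\Big],\qquad
g_j=\ell_j\one_{[0,\tau_B]}+\ell_j^-\one_{(\tau_B,\infty)}.
\end{equation}

\emph{Conclusion.} Given $T_B$, the threshold $\tau_B$ is fixed and the $g_j$ satisfy the assumptions of lemma \ref{key}(b). That lemma, \eqref{level} and \eqref{factor} give
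$$\PP(M_B>\tau_B,\ B^*=B)\le\alpha\,\PP(B^*=B).$$
For $B=\emptyset$, \eqref{level} and \eqref{factor} alone suffice. Sum over $B$ and use \eqref{onestep}. The second statement follows from lemma \ref{reduction}.
\end{proof}

\subsection{Exactness, sensitivity and simulation error}

We need a standard bound on spherical caps. For $\omega$ uniform on the unit sphere of $\mathbb R^k$, $k\ge2$, let $\Gamma_k(x)=\PP(\omega_1^2\ge x)$. The density of $1-\omega_1^2$ is proportional to $v^{(k-3)/2}$ times the increasing function $(1-v)^{-1/2}$. Hence
\begin{equation}\label{cap}
\frac{\Gamma_k(x')}{\Gamma_k(x)}\le\Big(\frac{1-x'}{1-x}\Big)^{(k-1)/2}\le e^{-(k-1)(x'-x)/2}\qquad(0\le x\le x'<1).
\end{equation}

\begin{corollary}\label{props}
Assume (O1) and (O2).
\begin{itemize}
\item[(a)] If $C\ne\emptyset$ and $s\le n-2$, the supremum of the FWER over all $\beta$ with support $S$ equals $\alpha$.
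\item[(b)] Let $L=2\log(p/\alpha)$ and suppose $sL<n-1$. With probability at least $1-\alpha$, algorithm \ref{alg1} makes no error and selects every active variable with
$$(X_j^Ty)^2>\frac{L\,\|y-P_Sy\|^2}{n-1-sL}.$$
\item[(c)] If each $p_A$ is replaced by its empirical value over $N$ calibrated responses, the probability of an error is at most $\alpha+\eta+(s+1)e^{-2N\eta^2}$ for every $\eta>0$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Let the active coefficients, and the ratios between successive ones, tend to infinity. At each of the first $s$ steps $R_B\to1<t_B$ in probability, so the active variables are selected first. The next test rejects with probability exactly $\alpha$.

(b) By \eqref{cap} and a union bound, $t_S\ge(n-1)/L$. Suppose that the procedure stops without error at a nonempty $B$. Then $U_j\le\tau_B$ for all $j\in B$, so $t_B\tau_B\le Q+|B|\tau_B$. Lemma \ref{decrease} gives $t_B-|B|\ge t_S-s$. Hence $\tau_B\le Q/(t_S-s)$, which is at most the stated bound.

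(c) The first error occurs within $s+1$ steps. Either all exact p-values up to it are at most $\alpha+\eta$, or one of them is underestimated by more than $\eta$. Apply theorem \ref{fwer} to the first case and Hoeffding's inequality to the second.
\end{proof}

When $p\to\infty$ and $s\log p=o(n)$, the bound in (b) is, to first order, the Bonferroni threshold that one would use if $\sigma$ were known. It requires no separation between the penalties at which the variables enter.

\section{Application to the classical iterated tests}\label{appl}

\subsection{Strong control with the usual critical values}

Let $U_1,\dots,U_p$ and $Q_0\sim\sigma^2\chi^2_\nu$ be independent, where $\nu=0$ is allowed. An inactive $U_j$ has law $\sigma^2\chi^2_d$. An active one has a nondecreasing density with respect to that law. This includes $\sigma_j^2$ times a noncentral $\chi^2_d$ variable, for any $\sigma_j\ge\sigma$ and any noncentrality.

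When $k$ statistics remain, let $T$ be their sum plus $Q_0$. The iterated test rejects the largest of them if its ratio to $T$ exceeds the upper $\alpha$ quantile of this ratio for $k$ inactive statistics. Otherwise it stops.

\begin{corollary}\label{classical}
The iterated test has FWER at most $\alpha$, for all $p$, $d$, $\nu$ and all laws of the active statistics.
\end{corollary}

\begin{proof}
Apply theorem \ref{fwer} with all marks right. Take for $Q$ the sum of $Q_0$ and the inactive statistics, and for $M$ the largest inactive statistic.
\end{proof}

With $d=1$ and $\nu=0$, this is the step-down test with pooled squares for an orthogonal saturated design. With $d=2$ it is Whittle's procedure, for any deterministic signal in Gaussian white noise, at the Fourier frequencies strictly between $0$ and $\pi$. With general $d$ it is the iterated Cochran test for inflated variances.

Raising the thresholds only shortens the selected list. Under (O1) and (O2), theorem \ref{fwer} therefore also covers ordinary forward regression with the $F$-to-enter test at level $\alpha/(p-|A|)$, the variance being taken from the enlarged model at each step.

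\subsection{Control of the false discovery rate}

In the same setting, suppose that $\nu+d\ge2$. For $k$ inactive statistics, define
$$\gamma_k(t)=\PP_0(U_1>1\mid T=t,\ U_2\le1,\dots,U_k\le1),$$
which does not depend on $\sigma$, and
$$t_k'=\sup\{t:\gamma_k\le\alpha(p-k+1)/p\ \text{ on }(0,t]\}.$$

\begin{algorithm}[Pooled step-down test for the false discovery rate]\label{alg3}
When $k$ statistics remain, reject the largest if it exceeds $T/t_k'$. Otherwise stop.
\end{algorithm}

The levels are those of Benjamini and Hochberg (1995). The conditioning in $\gamma_k$ accounts for the truncation of the statistics that estimate the variance.

\begin{theorem}\label{fdr}
If $p_0$ statistics are inactive, the false discovery rate of algorithm \ref{alg3} is at most $\alpha p_0/p$.
\end{theorem}

See section \ref{pf-fdr} of the supplementary material for the proof.

\section{Case of correlated active variables}\label{corr}

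We now drop (O2) and count only selections of inactive variables. The conclusion announced by Pluntz et al.\ holds approximately for sparse models, and fails in general.

\begin{theorem}\label{sparse}
Under (O1), if $s\le n-2$, the FWER of algorithm \ref{alg1} is at most
$$\alpha\,\frac{n-1}{n-1-s}\Big(\frac p\alpha\Big)^{s/(n-1)}.$$
For fixed $\alpha$, this is $\alpha+o(1)$ when $s\log p=o(n)$.
\end{theorem}

\begin{theorem}\label{counter}
There is a sequence of models satisfying (O1) in which, for every $\alpha\in(0,1)$, the FWER of algorithm \ref{alg1} tends to $1$. These models have $s=o(n)$ active covariates, with equal coefficients and pairwise correlation $1/2$.
\end{theorem}

Sections \ref{pf-sparse} and \ref{pf-counter} contain the proofs. In theorem \ref{counter} the active covariates share one signal, and the noise decides which of them enter first. The signal makes every entry significant, while the order of entry removes the largest noise coordinates from the residuals. The variance is then underestimated when the first inactive variable arrives. This does not contradict the theorem of Pluntz et al.\ for a fixed set $A$.

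\section{Discussion}

Theorem \ref{fwer} shows that a step-down test may re-estimate the variance from everything it has not yet rejected, with no correction to its critical values. It justifies the simulation-calibration procedure for orthogonal active covariates, and with it a family of tests in use since the 1950s. Theorem \ref{counter} shows that this does not follow from the validity of each single test.

Pooled tests remain subject to masking: many effects of similar size can inflate the variance estimate and stop the procedure early. Corollary \ref{props}(b) bounds this loss only when $s$ is below about $n/(2\log(p/\alpha))$. The iterated tests of Zahn (1975) and Ye et al.\ (2001) resist masking through robust scale estimates. Our proof conditions on the total sum of squares and does not cover them, nor does it cover step-up tests.

Some questions about the Lasso procedure also remain. Theorem \ref{fdr} concerns algorithm \ref{alg3}, and we have not settled the corresponding claim for ForwardStop. The example of theorem \ref{counter} uses exponentially many inactive covariates, and we do not know how large the FWER can be under (O1) when $p\le n$. None of our results concerns binary or Poisson responses.

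\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162.

Cochran, W. G. (1941). The distribution of the largest of a set of estimated variances as a fraction of their total. \emph{Ann. Eugenics} 11.

Daniel, C. (1959). Use of half-normal plots in interpreting factorial two-level experiments. \emph{Technometrics} 1.

Efron, B. (1965). Increasing properties of P\'olya frequency functions. \emph{Ann. Math. Statist.} 36.

Fisher, R. A. (1929). Tests of significance in harmonic analysis. \emph{Proc. R. Soc. Lond. A} 125.

Fithian, W., Taylor, J., Tibshirani, R. and Tibshirani, R. J. (2015). Selective sequential model selection. arXiv:1512.02565.

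Goeman, J. J. and Solari, A. (2010). The sequential rejection principle of familywise error control. \emph{Ann. Statist.} 38.

G'Sell, M. G., Wager, S., Chouldechova, A. and Tibshirani, R. (2016). Sequential selection procedures and false discovery rate control. \emph{J. R. Stat. Soc. B} 78.

Langsrud, {\O}. and N{\ae}s, T. (1998). A unified framework for significance testing in fractional factorials. \emph{Comput. Statist. Data Anal.} 28.

Lockhart, R., Taylor, J., Tibshirani, R. J. and Tibshirani, R. (2014). A significance test for the lasso. \emph{Ann. Statist.} 42.

Marcus, R., Peritz, E. and Gabriel, K. R. (1976). On closed testing procedures with special reference to ordered analysis of variance. \emph{Biometrika} 63.

Pluntz, M., Dalmasso, C., Tubert-Bitter, P. and Ahmed, I. (2024). Simulation-calibration testing for inference in Lasso regressions. arXiv:2409.02269.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34.

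Romano, J. P. and Wolf, M. (2005). Exact and approximate stepdown methods for multiple hypothesis testing. \emph{J. Amer. Statist. Assoc.} 100.

Shaffer, J. P. (1980). Control of directional errors with stagewise multiple test procedures. \emph{Ann. Statist.} 8.

Shaked, M. and Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. R. Stat. Soc. B} 58.

Venter, J. H. and Steel, S. J. (1998). Identifying active contrasts by stepwise testing. \emph{Technometrics} 40.

Voss, D. T. (1988). Generalized modulus-ratio tests for analysis of factorial designs with zero degrees of freedom for error. \emph{Comm. Statist. Theory Methods} 17.

Voss, D. T. and Wang, W. (2006a). On adaptive testing in orthogonal saturated designs. \emph{Statist. Sinica} 16.

Voss, D. T. and Wang, W. (2006b). Analysis of orthogonal saturated designs. In A. Dean and S. Lewis (eds.), \emph{Screening}. Springer.

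Whittle, P. (1952). The simultaneous estimation of a time series harmonic components and covariance structure. \emph{Trabajos de Estad\'istica} 3.

Wu, S. S. and Wang, W. (2007). Step-up simultaneous tests for identifying active effects in orthogonal saturated designs. \emph{Ann. Statist.} 35.

Ye, K. Q., Hamada, M. and Wu, C. F. J. (2001). A step-down Lenth method for analyzing unreplicated factorial designs. \emph{J. Quality Technology} 33.
\par}

\appendix
\section{Supplementary material: proofs}

\subsection{Proof of theorem \ref{fdr}}\label{pf-fdr}

Fix an inactive index $i$. View the data as a pooled model with $Q=Q_0+U_i$, $M=U_i$ and $m=\nu+d\ge2$. All other statistics, active or not, are indexed by $S$ and marked right.

Put $F(q)=q^{m/2-1}$ and $h(q)=\PP(qV>1)$ for $q>0$, and extend both by zero. Then
$$\gamma_k(t)=\frac{\EE[(Fh)(t-Z_0)]}{\EE[F(t-Z_0)]},$$
where $Z_0$ has $k-1$ terms. This function is left-continuous, vanishes on $(0,1]$ and tends to $1$ at infinity. Thus $1\le t_k'<\infty$ and $\gamma_k(t_k')\le\alpha(p-k+1)/p$.

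For $k\ge2$, apply lemma \ref{order} with $a=(1,0,\dots,0)$ to
$$\psi(x)=F(t+1-x)\{h(t+1-x)-\gamma_k(t+1)\}.$$
It gives $\gamma_{k-1}(t)\le\gamma_k(t+1)$. The levels increase as $k$ decreases, so $t_k'\le t_{k-1}'+1$. As in lemma \ref{decrease}, removing a statistic that exceeds the threshold cannot raise the threshold.

Run the auxiliary procedure of theorem \ref{fwer} with these thresholds. It never removes $i$. Let $\tau^*$ be its final threshold and $n_i$ its number of removals. Identity \eqref{factor} still holds, now with every $g_j$ vanishing above the threshold. Lemma \ref{key}(a), or the definition of $\gamma_1$ if $B^*=\emptyset$, gives
$$\PP(U_i>\tau^*\mid B^*)\le\gamma_{p-n_i}(t'_{p-n_i})\le\alpha(n_i+1)/p.$$

Suppose that algorithm \ref{alg3} rejects $i$. It agrees with the auxiliary procedure until then, so $U_i$ exceeds the current auxiliary threshold and all later ones. In particular $U_i>\tau^*$. At each of these later stages, deleting $i$ from the pool cannot raise the threshold. Algorithm \ref{alg3} therefore goes on to make all $n_i$ auxiliary removals, and has at least $n_i+1$ rejections. The contribution of $i$ to the false discovery rate is at most
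$$\EE\Big[\frac{\one\{U_i>\tau^*\}}{n_i+1}\Big]\le\frac\alpha p.$$
Summing over the inactive indices finishes the proof. \qed

\subsection{Proof of theorem \ref{sparse}}\label{pf-sparse}

Assume $C\ne\emptyset$. Let $W$ be the orthogonal complement of $X_S$, of dimension $m\ge n-s\ge2$. Define $Q$ and $M=QV$ as in lemma \ref{reduction}. Let $V'$ be an independent copy of $V$. Let $\eta$, also independent, be the squared norm of the projection on $W$ of a uniform unit vector of $\mathbb R^n$.

Suppose that the first inactive variable enters after $A\subset S$. Then $\lambda_A(y)^2=QV$. For the calibrated response, $\lambda_A(\tilde y)^2\ge\max_{j\in C}(X_j^T\tilde r)^2$. The vector $\tilde r$ has squared norm at least $Q$, and its direction is uniform in a subspace containing $W$. Given $y$, this maximum is therefore stochastically at least $QV'\eta$. Hence $p_A(y)\ge\PP(V'\eta\ge V\mid V)$.

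The variable $V'\eta$ has the continuous law of $\max_{j\in C}(X_j^T\omega)^2$ for a uniform unit vector $\omega$ of $\mathbb R^n$. Let $c$ be the smallest number with $\PP(V'\eta\ge c)=\alpha$. Then the FWER is at most $\PP(V\ge c)$. By \eqref{cap},
\begin{equation}\label{cbound}
\alpha\le p\,(1-c)^{(n-1)/2}.
\end{equation}

Next we use a spherical form of a known property of Gaussian maxima (Chernozhukov et al., 2015). Partition the unit sphere of $W$ into the Voronoi cells of the distinct points $\pm X_j$, $j\in C$. Each cell is cut out by a convex cone containing its centre. Among the points whose inner product with the centre is $\sqrt x$, the fraction lying in the cell is thus nondecreasing in $x$. So $V$ has a nondecreasing density with respect to the law of $\omega_1^2$ in dimension $m$, and $\PP(V\ge x)/\Gamma_m(x)$ is nondecreasing on $[0,1)$. It follows that
$$\alpha=\PP(V'\ge c/\eta)\ge\PP(V\ge c)\,\frac{\EE\Gamma_m(c/\eta)}{\Gamma_m(c)}=\PP(V\ge c)\,\frac{\Gamma_n(c)}{\Gamma_m(c)}.$$

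The density of $v=1-\omega_1^2$ in dimension $n$ is at least $v^{(n-m)/2}$ times its density in dimension $m$. In dimension $m$, given $v\le1-c$, inequality \eqref{cap} shows that $v/(1-c)$ stochastically dominates the law $\mathrm{Beta}((m-1)/2,1)$. Therefore
$$\frac{\Gamma_n(c)}{\Gamma_m(c)}\ge(1-c)^{(n-m)/2}\,\frac{m-1}{n-1}.$$
Combine the last two displays with \eqref{cbound} and $n-m\le s$. \qed

\subsection{Proof of theorem \ref{counter}}\label{pf-counter}

Throughout, $s\to\infty$ and $\sigma=1$.

\subsubsection{The design}

Write $\mathbb R^n$ as the orthogonal sum of $\mathrm{span}(e_0,\dots,e_s)$ and a space $W$ of dimension $m=\lceil s^{5/3}\rceil$. A subscript $W$ denotes projection on $W$. Put
$$x_0=\sqrt{\tfrac23\log s},\qquad k_0=s\,\PP(\mathcal N(0,1)>x_0),\qquad H=1.9\,x_0k_0,\qquad \sqrt2\,\lambda_*=H-k_0/x_0.$$
The last three quantities are $s^{2/3+o(1)}$. The active columns are $X_j=(e_0+e_j)/\sqrt2$ for $1\le j\le s$, with $\beta_j=\sqrt2H/s$. The coordinates of $y$ on $e_0,\dots,e_s$ are then $y_0=H+\epsilon_0$ and $y_j=H/s+\epsilon_j$.

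Let $\theta=\lambda_*^2/m$, which tends to $0$. As inactive columns, draw $\lceil1/\Gamma_m(\theta)\rceil$ independent uniform unit vectors of $W$. For nonzero $w\in W$, put $v(w)=\max_{j\in C}(X_j^Tw)^2/\|w\|^2$. With $\Delta=(\log s)/m$, inequality \eqref{cap} gives, for each fixed $w$,
$$\PP(v(w)>\theta+\Delta)\le2e^{-(m-1)\Delta/2},\qquad\PP(v(w)<\theta-\Delta)\le\exp(-e^{(m-1)\Delta/2}).$$
Both bounds tend to $0$. By Fubini's theorem we can fix the columns so that, for $w$ with a uniform direction in $W$,
\begin{equation}\label{flat}
|v(w)/\theta-1|\le\Delta/\theta=s^{-4/3+o(1)}\quad\text{with probability tending to }1.
\end{equation}

\subsubsection{The observed path}

The Lasso separates into its active and inactive blocks. The first inactive variable enters at $\lambda_C$, where
$$\lambda_C^2=v(y_W)\|y_W\|^2=\lambda_*^2\,(1+O_P(s^{-5/6})).$$

Let $x=x_0+u/x_0$ with $u$ fixed. Since $H/s=o(1/x_0)$, the Gaussian tail expansion and Chebyshev's inequality give
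\begin{equation}\label{counts}
\#\{j\geq1:y_j>x\}=(e^{-u}+o_P(1))k_0,\qquad\sum_{j\ge1}(y_j-x)_+=(e^{-u}+o_P(1))\,k_0/x_0.
\end{equation}
Define the increasing function $\Lambda(x)=x+y_0-\sum_{j\ge1}(y_j-x)_+$. The coefficients $\sqrt2(y_j-x)_+$ leave a residual $r$ with
$$\sqrt2\,X_j^Tr=\Lambda(x)-(x-y_j)_+ .$$
With probability tending to $1$, these quantities are positive for all $j$ and all $x\ge x_0-1/x_0$. The coefficients then solve the Lasso on the active block at $\lambda=\Lambda(x)/\sqrt2$. Thus the active variables enter in decreasing order of $y_j$. By \eqref{counts},
$$\Lambda(x_0+u/x_0)=\sqrt2\,\lambda_*+(1-e^{-u}+o_P(1))\,k_0/x_0.$$
The first inactive variable therefore enters at $u=o_P(1)$, after $K=(1+o_P(1))k_0$ active ones.

For $0\le k\le K$, let $A$ index the $k$ largest of $y_1,\dots,y_s$, and let $\lambda=\lambda_A(y)\ge\lambda_C$. We show that $p_A(y)\to0$ in probability, uniformly in $k$. The estimates below on $y$ hold for all such $k$ at once. We have
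$$\|\tilde r\|^2=\|y_W\|^2+\rho_k,\qquad\rho_k=\sum_{j\ge1,\ j\notin A}y_j^2+\frac{(y_0-\sum_{j\in A}y_j)^2}{k+1}.$$
Since $\rho_k\le\rho_0=O_P(H^2)$, it follows that $\|\tilde r\|^2=m(1+O_P(s^{-1/4}))$.

\subsubsection{Entry of an active variable after calibration}

For an active $j\notin A$,
$$P_AX_j=\frac1{k+1}\sum_{i\in A}X_i,\qquad\|X_j-P_AX_j\|^2=\frac{k+2}{2(k+1)}.$$
At any penalty $\lambda'$, the optimality conditions on $A$ give
$$|X_j^Tr_A(\lambda',\tilde y)|\le\frac{k\lambda'}{k+1}+|X_j^T\tilde r|.$$
Entry of $j$ at or above $\lambda$ thus requires $|X_j^T\tilde r|\ge\lambda/(k+1)$. By \eqref{cap}, the conditional probability that this happens for some active $j$ is at most
$$s\exp\Big(-\frac{m}{\|\tilde r\|^2}\,\frac{\lambda_C^2}{(K+1)(K+2)}\Big)=s\exp\big(-(1.805+o_P(1))\,x_0^2\big).$$
This tends to $0$, because $1.805\times2/3>1$.

\subsubsection{Entry of an inactive variable after calibration}

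Such an entry requires $v(\tilde r_W)\|\tilde r_W\|^2\ge\lambda^2$. The direction of $\tilde r_W$ is uniform, so \eqref{flat} applies to it. Let $k_1$ be the number of $y_j$, $j\ge1$, above $x_0+0.01/x_0$.

Suppose first that $k<k_1$. With probability tending to $1$, $\lambda\ge\lambda_*(1+c_0/\log s)$ for a constant $c_0>0$. On the event in \eqref{flat},
$$v(\tilde r_W)\|\tilde r_W\|^2\le\lambda_*^2(1+O_P(s^{-1/4})),$$
which is smaller than $\lambda^2$.

Suppose now that $k_1\le k\le K$. With probability tending to $1$, $0.98\le k/k_0\le1.01$. By \eqref{counts}, the mean of the $y_j$ over $A$ is $(1+o_P(1))x_0$. Also $\sum_{j\ge1}y_j^2=s+O_P(\sqrt s)$. Hence
$$\rho_k\le s+O_P(\sqrt s)-kx_0^2\big\{1-(1.9\,k_0/k-1)^2+o_P(1)\big\}.$$
The expression in braces exceeds $0.1$ with probability tending to $1$. Since $x_0\to\infty$, we get $\rho_k\le s-3k_0$ with probability tending to $1$.

The fraction of $\|\tilde r\|^2$ outside $W$ has a beta law with mean $(s+1-k)/(n-k)$ and standard deviation $O(\sqrt s/m)$. Moreover $\|\tilde r\|^2\ge\|y_W\|^2=(n-k)(1+O_P(s^{-2/3}))$. Since $k_0/\sqrt s\to\infty$, Chebyshev's inequality gives
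$$\|\tilde r\|^2-\|\tilde r_W\|^2\ge s-2k_0$$
with conditional probability tending to $1$. On this event,
$$\|\tilde r_W\|^2\le\|y_W\|^2-k_0=\|y_W\|^2\,(1-s^{-1+o_P(1)}).$$
By \eqref{flat}, $v(\tilde r_W)/v(y_W)\le1+s^{-4/3+o(1)}$ with probability tending to $1$. Therefore $v(\tilde r_W)\|\tilde r_W\|^2<\lambda_C^2\le\lambda^2$.

All p-values up to and including that of the first inactive variable thus tend to $0$ in probability, uniformly. At any fixed level, algorithm \ref{alg1} selects this variable with probability tending to $1$. \qed

\end{document}
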